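# How stable can model-based compressed sensing be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform $\ell_1/\ell_1$ recovery of $n$-dimensional signals whose $k$ large entries follow a known pattern. For tree sparsity, and for path sparsity in the worst layered graph of bounded degree, we determine the best approximation factor attainable with $O(k)$ linear measurements. It is $\Theta(\log\log(n/k))$ whenever $k\ge\log(n/k)$, and an efficient projected iteration attains it. For path sparsity we also determine the number of measurements needed for a constant factor: it is $k\log\log(n/k)$, up to a factor $\log\log\log(n/k)$. The upper bounds extend to all structured sparsity models and to all layered models, respectively. The lower bound holds for every matrix and every decoder. It rests on the fact that the characteristic function of a bounded random variable cannot decay exponentially over many scales.

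## 1 Introduction

A structured sparsity model is a family $\mathcal M$ of subsets of $[n]$, each of size at most $k$. The distance of a signal $x\in\mathbb R^n$ from the model is $\sigma(x):=\min_{T\in\mathcal M}\|x_{T^c}\|_1$. A matrix $A\in\mathbb R^{m\times n}$ and a decoder $\Delta$ form a *scheme with factor* $\alpha\ge1$ if
$$\|x-\Delta(Ax)\|_1\le\alpha\,\sigma(x)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Without structure, a constant factor takes $\Theta(k\log(n/k))$ measurements (Candès et al., 2006; Do Ba et al., 2010). Many useful models, including rooted subtrees of a wavelet tree and paths in a sparse graph, have only $2^{O(k)}$ members. For such models, $O(k)$ measurements recover exactly structured signals (Baraniuk et al., 2010).

The stability of this saving is less well understood. For trees, the published schemes with $O(k)$ measurements have factor $O(\sqrt{\log(n/k)})$, and those with a constant factor use nearly $k\log(n/k)$ measurements. This leads us to ask:

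> *What is the best factor attainable with $O(k)$ measurements, and how many more measurements does a constant factor require?*

### 1.1 Contributions and organization

Section 2 introduces the models and a parameter $\lambda$. In our examples, $\lambda\asymp\log\log(n/k)$ when $k\ge\log(n/k)$. Section 3 gives a lower bound for arbitrary schemes, a decoder, and two measurement designs. Section 4 applies them to paths and trees, with the following outcome.

| Quantity | Earlier upper bound | This paper |
|---|---|---|
| Paths, rows for a constant factor | $k\log(n/k)/\log\log(n/k)$ | $O(k\lambda)$ and $\Omega(k\lambda/\log\lambda)$ |
| Paths, factor with $O(k)$ rows | — | $\Theta(\lambda)$ |
| Trees, factor with $O(k)$ rows | $\sqrt{\log(n/k)}$ | $\Theta(\lambda)$ |

The bounds for paths refer to the worst graph of out-degree at most four. The results cover the whole range of $k$, including $k=n^{\Omega(1)}$. Proofs are in the appendix.

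### 1.2 Related work

**Model-based recovery.** Baraniuk et al. (2010) developed recovery algorithms based on projection onto the model. Indyk and Price (2011) converted their guarantee for trees into (1), with $m=O(k)$ and $\alpha=O(\sqrt{\log(n/k)})$. Indyk asked whether a constant factor is possible with $O(k)$ rows (Question 15 of the 2011 Bertinoro open problem list). Backurs et al. (2015) study related questions for randomized schemes that need only succeed on each fixed signal.

**Restricted isometries in $\ell_1$.** Indyk and Razenshteyn (2013) obtain a constant factor from matrices that nearly preserve the $\ell_1$ norm on the model; see also Hegde et al. (2015). When $\log|\mathcal M|=O(k)$ and $k\gg\log n$, they use $O(k\log(n/k)/\log\log(n/k))$ rows. They prove that this is optimal for such matrices in the tree model. Their lower bound does not apply to general schemes, and our upper bounds fall well below it.

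**Techniques.** Our lower bound uses regular ellipsoids and the $\ell$-position of a convex body (Pisier, 1989). Playing the Gaussian measure of a body against that of its polar is familiar from Banaszczyk (1995). The obstruction we exploit is a quantitative relative of Ingham's (1934) theorem on compactly supported functions. The upper bounds use weighted $\ell_1$ minimization (Rauhut and Ward, 2016), the expander analysis of Berinde et al. (2008), and a multiscale estimator in the spirit of Lepski (1990). We analyze each projection on the union of three supports, as Blumensath and Davies (2009) do for hard thresholding and Wang et al. (2023) do for structured PCA.

## 2 Problem setting, background, and examples

We describe a model by two parameters:
$$\kappa:=k+\lceil\ln|\mathcal M|\rceil,\qquad \lambda:=\log_2\big(2+\min\{\kappa,\log_2(n/k)\}\big).$$
The *projection* $\Pi(y)$ is the restriction $y_T$, where $T\in\mathcal M$ maximizes $\|y_T\|_1$.

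**Definition 1.** A model is *layered* if $[n]$ is partitioned into layers $V_1,\dots,V_k$ of size $n/k$, and every $T\in\mathcal M$ has at most one element in each layer.

**Definition 2.** An *efficient scheme with factor $\alpha$* consists of a matrix $A$ and an iterative algorithm. Given $Ax$ and any $R_0\ge\|x\|_1$, its iterates satisfy
$$\|x-x^t\|_1\le\alpha\,\sigma(x)+2^{-t}R_0.$$
Each iteration uses one projection, one linear or second-order cone program of polynomial size, and polynomially many arithmetic operations.

An efficient scheme yields (1) with factor $2\alpha$. Indeed, letting $t\to\infty$ shows that $Ax=Ax'$ implies $\|x-x'\|_1\le\alpha(\sigma(x)+\sigma(x'))$. One may therefore decode to a consistent $x'$ that minimizes $\sigma(x')$.

### 2.1 Examples

**Example 1: Path sparsity.** Take a directed graph with $k$ layers of size $n/k$, whose edges go from each layer to the next. The model consists of the paths from a fixed source in the first layer to the last layer. It is layered, and $\Pi$ is a longest-path computation. If all out-degrees are at most four, then $\kappa\le3k$.

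An important instance is the *tracking graph*. Each layer is a copy of a complete binary tree, and the source is the root of the first copy. A node points to itself and to its tree neighbors in the next layer. Paths are thus trajectories of a target moving on the tree.

**Example 2: Tree sparsity.** Identify $[n]$ with a complete binary tree. The model consists of the connected sets of $k$ nodes that contain the root. There are at most $4^k$ of them, so $\kappa\le3k$. Dynamic programming computes $\Pi$ in time $O(nk)$ (Cartis and Thompson, 2013).

### 2.2 Notation

The letters $c$ and $C$ denote positive universal constants that may differ between occurrences. We write $B_2$ for the Euclidean unit ball, $\gamma$ for the standard Gaussian measure, and $g$ for a standard Gaussian vector. A symmetric convex body $B$ has norm $\|\cdot\|_B$ and polar $B^\circ$. The column of $A$ indexed by $v$ is $a_v$. Finally, $\operatorname{avg}$ denotes a uniform average.

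## 3 General results

### 3.1 Fundamental limits of recovery

Suppose that some of the coordinates are indexed by $I\times\{0,1\}^h$, where $I$ is a finite set and $h$ is a power of two. A *cube of height $d$* is a set of $2^d$ coordinates obtained by fixing the element of $I$ and the first $h-d$ bits.

**Assumption 1.** There is a positive multiple $q$ of $h$ with the following property. For every power of two $d\le h$, there is a random tuple $(u_1,\dots,u_r)$ of $r=q/d$ distinct cubes of height $d$ such that:

- **(a)** a uniformly chosen entry of the tuple is uniform over all cubes of height $d$;
- **(b)** every set $\{v_1,\dots,v_r\}$ with $v_i\in u_i$ is contained in a member of $\mathcal M$.

In words, the model can spend $q$ bits on placing $q/d$ entries, at $d$ bits each. It can do so for every $d$ on the same set of coordinates.

**Theorem 1.** *Suppose Assumption 1 holds with $h\ge32$. Every scheme with $m$ rows and factor $\alpha$ satisfies*
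$$\alpha\, m\,\log(2+m/q)\ \ge\ c\,q\log h .$$

The proof, in Section A.1, constructs a random linear functional that is bounded by one on all columns of $A$. Accurate recovery forces its values on a typical cube to have a very small characteristic function. Few of those values can then lie near their maximum. As a result, the average maximum grows each time the height of the cube is multiplied by 32, and boundedness limits how often this can happen.

### 3.2 A projected iteration

Delete the coordinates that belong to no member of $\mathcal M$. Estimating them by zero adds the same amount to the error and to $\sigma(x)$. Put $d_j=2^j$, and let $J\ge0$ be the least integer with $d_J\ge\min\{2\kappa,\log_2(n/k)\}$. Then $J+1\le C\lambda$. At most $k2^{d_J}$ coordinates remain, and a layered model retains at most $2^{d_J}$ in each layer.

Give each coordinate a *color* and an independent string of uniform random bits. In the general design, colors are independent and uniform in $[\kappa]$. In the layered design, the color is the layer.

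For $j<J$, the *cell* $c_j(v)$ consists of the coordinates that share the color and the first $d_j$ bits of $v$. We set $c_J(v)=\{v\}$, and regard cells at different levels as distinct objects. For $v\in U$, let $j_U(v)$ be the least $j$ such that $c_j(v)\cap U=\{v\}$.

**Lemma 1.** *There is a universal constant $C_0$ such that, with probability at least $0.9$, every union $U$ of three members of $\mathcal M$ satisfies $\sum_{v\in U}d_{j_U(v)}\le C_0\kappa$.*

The three members need not be distinct. Fix labels with this property. For $R>0$, write $\tau:=R/(32C_0\kappa)$.

**Definition 3.** A *$\Lambda$-accurate estimator* maps $(Az,R)$ to numbers $p_j(v)$, $0\le j\le J$, with the following guarantee. Let $T,T',T''\in\mathcal M$ and $U=T\cup T'\cup T''$. Let $z=z_0+\zeta$, where $z_0$ is supported in $T\cup T'$, $\|z_0\|_1\le R$ and $\|\zeta\|_1\le R/\Lambda$. Then
$$\sum_{v\in U}E(v)\le R/8,\qquad\text{where}\quad E(v):=\max_{j\ge j_U(v)}\big(|p_j(v)-z_0(v)|-\tau d_j\big)_+ .$$

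Fine levels give noisy estimates, while coarse levels suffer from collisions. The decoder combines them without knowing $j_U(v)$.

**Algorithm 1 (Multiscale projected iteration).** Start from $x^0=0$. For $t=0,1,\dots$:

1. Apply the estimator to $Ax-Ax^t$ with $R=2^{-t}R_0$.
2. Set $\xi_J(v)=p_J(v)$. For $j=J-1,\dots,0$, let $\xi_j(v)$ be the point of $[\xi_{j+1}(v)-\tau d_j,\ \xi_{j+1}(v)+\tau d_j]$ nearest to $p_j(v)$.
3. Let $\tilde x=\Pi(x^t+\xi_0)$. Set $x^{t+1}=\tilde x$ if $\|\tilde x-x^t\|_1\le2R$, and $x^{t+1}=x^t$ otherwise.

**Proposition 1.** *With a $\Lambda$-accurate estimator, Algorithm 1 satisfies $\|x-x^t\|_1\le(5\Lambda+1)\sigma(x)+2^{-t}R_0$.*

Lemma 1 and Proposition 1 are proved in Section A.2.

### 3.3 Measurement designs

It remains to construct matrices that admit accurate estimators.

**Theorem 2.** *For every model and every $m\ge C\kappa$, there is an efficient scheme with $m$ rows and factor $C(1+\lambda\sqrt{\kappa/m})$.*

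Theorem 2 reaches a constant factor at $m\asymp\kappa\lambda^2$. In a layered model, three supports meet each layer at most three times. We use this to remove one factor of $\lambda$.

**Theorem 3.** *Every layered model has an efficient scheme with at most $C\kappa\lambda$ rows and a universal constant factor.*

The proofs are in Sections A.3 and A.4. Both matrices are drawn at random, and one successful draw works for all signals.

## 4 End-to-end analysis for specific examples

### 4.1 Path-sparse recovery

**Corollary 1.**

*(a) For every layered graph of out-degree at most four, there is an efficient scheme with $O(k\lambda)$ rows and constant factor. There is also one with $O(k)$ rows and factor $O(\lambda)$.*

*(b) For the tracking graph, every scheme satisfies*
$$\alpha\,m\,\log(2+m/k)\ge c\,k\lambda. \tag{2}$$

By (2), a constant factor requires $\Omega(k\lambda/\log(2\lambda))$ rows, and $O(k)$ rows force factor $\Omega(\lambda)$. The second scheme in part (a) is therefore optimal up to a constant, and the first is optimal up to $O(\log(2\lambda))$.

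### 4.2 Tree-sparse recovery

**Corollary 2.** *Every scheme for the tree model satisfies (2). For each sufficiently large constant $K$, the optimal factor with $Kk$ rows is $\Theta(\lambda)$, and an efficient scheme attains it.*

In particular, the answer to Indyk's question is negative along every sequence with $k\to\infty$ and $n/k\to\infty$. Both corollaries are proved in Section A.5.

## 5 Discussion

With $O(\kappa)$ measurements, every structured sparsity model admits the factor $O(\lambda)$. Trees and paths show that this order cannot be improved.

Two gaps remain for constant factors. For paths, our bounds differ by $\log\lambda$. This loss enters only through Lemma 3, which compares a general norm with a Euclidean one. For trees, our results place the number of rows between $k\lambda/\log\lambda$ and $k\lambda^2$, and we do not know whether trees are harder than paths.

## A Appendix

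### A.1 Proof of Theorem 1

Deleting dependent rows, we may assume that $A$ has rank $m$. Let $B=\{Ax:\|x\|_1\le1\}$, so that every column of $A$ lies in $B$. We state three lemmas and prove them after the theorem. The first is a form of the null space property (Cohen et al., 2009).

**Lemma 2.** *If $x$ is supported in the union of two members of $\mathcal M$, then $\|Ax\|_B\ge\|x\|_1/(\alpha+1)$.*

**Lemma 3.** *Let $\varepsilon\in(0,1]$ and $\rho=Cm\log(2/\varepsilon)$. Every symmetric convex body in $\mathbb R^m$ has an invertible linear image $B$ with*
$$\gamma(\rho B)\ge\tfrac12e^{-\varepsilon m}\qquad\text{and}\qquad\gamma(B^\circ)\ge\tfrac12e^{-\varepsilon m}.$$

**Lemma 4.** *Let $B$ be as in Lemma 3, and let $f$ have law $\gamma$ conditioned on $B^\circ$. Let $y_1,\dots,y_N\in\mathbb R^m$. Suppose that for each $l$, at most $N_0$ indices $l'$ satisfy $\|y_l-y_{l'}\|_B\le2\rho$. Then*
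$$\mathbb E\,\big|\operatorname{avg}_l e^{\mathrm i\langle f,y_l\rangle}\big|^2\le4e^{2\varepsilon m}N_0/N.$$

**Proof of Theorem 1.** Take $\varepsilon=\min\{1,q/(100m)\}$. Multiplying $A$ on the left by an invertible matrix preserves the existence of a decoder. We may thus assume that $B$ satisfies Lemma 3. Let $f$ be as in Lemma 4, so that $|\langle f,a_v\rangle|\le1$ for all $v$.

For a cube $u$, define
$$M_u=\max_{v\in u}\langle f,a_v\rangle,\qquad F_u(z)=\operatorname{avg}_{v\in u}\exp\big(z(\langle f,a_v\rangle-M_u)\big).$$
The function $F_u$ is entire, and $|F_u(z)|\le1$ when $\operatorname{Re}z\ge0$. Write $\mathbb E_d$ for the expectation over $f$ and an independent uniform cube $u$ of height $d$. Put $Q(d)=\mathbb E_dM_u\in[-1,1]$.

Fix a power of two $d$ with $32\le d\le h$. Let $r=q/d$ and $\beta=3(\alpha+1)\rho/r$.

*Step 1: Decay on the imaginary axis.* Fix a real $\theta$ with $|\theta|\ge\beta$ and a tuple $(u_1,\dots,u_r)$ from Assumption 1. Consider the $N=2^q$ points $\theta\sum_i a_{v_i}$ with $v_i\in u_i$.

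If two choices differ in at least $r/2$ positions, then Assumption 1(b) and Lemma 2 show that the points are at $B$-distance at least $|\theta|r/(\alpha+1)\ge3\rho$. Hence Lemma 4 applies with $N_0=2^{r+q/2}$. The average in that lemma factorizes over $i$, so
$$\mathbb E\prod_{i=1}^r|F_{u_i}(\mathrm i\theta)|^2\le4e^{q/50}\,2^{-15q/32}\le e^{-q/5}.$$
Here we used $r\le q/32$ and $q\ge32$. Jensen's inequality and Assumption 1(a) now give
$$\mathbb E_d\ln|F_u(\mathrm i\theta)|\le-d/10\qquad\text{for all }|\theta|\ge\beta. \tag{3}$$

*Step 2: Passing to the real axis.* The function $\ln|F_u|$ is subharmonic and nonpositive on the closed right half-plane. It is therefore at most the Poisson integral of its boundary values:
$$\ln F_u(\beta)\le\int_{\mathbb R}\ln|F_u(\mathrm i\theta)|\,\frac{\beta\,d\theta}{\pi(\beta^2+\theta^2)}.$$
The integrand is nonpositive, and the kernel gives mass $1/2$ to $\{|\theta|\ge\beta\}$. By Tonelli's theorem and (3),
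$$\mathbb E_d\ln F_u(\beta)\le-d/20. \tag{4}$$

*Step 3: Growth of the maximum.* Partition $u$ into cubes $u'$ of height $d'=d/32$. Keep one maximizing term from each, and apply Jensen's inequality:
$$F_u(\beta)\ge2^{-d'}\operatorname{avg}_{u'}e^{\beta(M_{u'}-M_u)}\ge2^{-d'}\exp\big(\beta(\operatorname{avg}_{u'}M_{u'}-M_u)\big).$$
Since $d'\ln2\le d/40$, comparison with (4) yields
$$Q(d)-Q(d/32)\ge\frac d{40\beta}=\frac q{120(\alpha+1)\rho}.$$
Sum this inequality over $d=32,32^2,\dots$ up to $h$. The left side telescopes to at most 2, so
$$240(\alpha+1)\rho\ge q\lfloor\log_{32}h\rfloor.$$
The theorem follows because $\rho\le Cm\log(2+m/q)$. ∎

**Proof of Lemma 2.** Write $x=x_1-x_2$ with $\sigma(x_1)=\sigma(x_2)=0$, and let $Ax'=Ax$. Then $\Delta(A(x_2+x'))=\Delta(Ax_1)=x_1$. Applying (1) to $x_2+x'$ gives $\|x'-x\|_1\le\alpha\|x'\|_1$. Hence $\|x\|_1\le(\alpha+1)\|x'\|_1$. Minimize over $x'$. ∎

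**Proof of Lemma 3.** We use two classical results.

- **(F1)** Every symmetric convex body in $\mathbb R^m$ has an invertible linear image $B$ such that, for all $t\ge1$, the ball $B_2$ is covered by at most $e^{Cm/t}$ translates of $tB$, and also by at most $e^{Cm/t}$ translates of $tB^\circ$ (Pisier, 1989, Chapter 7).
- **(F2)** If a symmetric convex body $K\subset\mathbb R^m$ satisfies $t^{-1}B_2\subseteq K\subseteq tB_2$, then some invertible $S$ satisfies $\mathbb E\|g\|_{SK}\cdot\mathbb E\|g\|_{(SK)^\circ}\le Cm\log(2t)$ (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3).

Place $B$ as in (F1), and choose $t=C/\varepsilon\ge1$ so that both covering numbers are at most $e^{\varepsilon m}$. Following Milman's truncation device, set
$$K=\operatorname{conv}\big((B\cap tB_2)\cup t^{-1}B_2\big).$$
Then $K\subseteq B+t^{-1}B_2$ and $K^\circ\subseteq(B\cap tB_2)^\circ\subseteq B^\circ+t^{-1}B_2$. Thus $K$ is covered by at most $e^{\varepsilon m}$ translates of $2B$, and $K^\circ$ by at most $e^{\varepsilon m}$ translates of $2B^\circ$.

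These coverings persist when one invertible linear map is applied to both $B$ and $K$. By (F2) and scaling, we may therefore assume that $\mathbb E\|g\|_{K^\circ}=1/4$ and $\mathbb E\|g\|_K\le\rho/4$. By Markov's inequality, $\frac12K^\circ$ and $\frac\rho2K$ have Gaussian measure at least $1/2$.

Consequently, some translate of $B^\circ$ and some translate of $\rho B$ have measure at least $\frac12e^{-\varepsilon m}$. Centering a symmetric convex set cannot decrease its Gaussian measure (Anderson, 1955), which completes the proof. ∎

**Proof of Lemma 4.** By the symmetry of $B$,
$$\gamma(y+\rho B)=e^{-\|y\|_2^2/2}\int_{\rho B}\cosh\langle y,w\rangle\,d\gamma(w)\ge e^{-\|y\|_2^2/2}\gamma(\rho B).$$
For fixed $l$, each point of $\mathbb R^m$ lies in at most $N_0$ of the sets $y_{l'}-y_l+\rho B$. Their measures thus sum to at most $N_0$. It follows that
$$\mathbb E\big|\operatorname{avg}_l e^{\mathrm i\langle g,y_l\rangle}\big|^2=\frac1{N^2}\sum_{l,l'}e^{-\|y_l-y_{l'}\|_2^2/2}\le\frac{N_0}{N\gamma(\rho B)}.$$
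Conditioning on $g\in B^\circ$ multiplies this expectation by at most $1/\gamma(B^\circ)$. ∎

### A.2 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Fix $U$ and order its elements. Let $L(v)$ be the number of integers $i\ge0$ for which another element of $U$ shares the color and the first $i$ bits of $v$. Define $L'(v)$ in the same way, using only earlier elements. We have $d_{j_U(v)}\le1+2L(v)$.

For each $i$, group the elements of $U$ by their color and first $i$ bits. A group of size $b\ge2$ contributes $b$ to $\sum L$ and $b-1$ to $\sum L'$. Therefore $\sum L\le2\sum L'$.

In both designs, conditionally on the earlier labels, $\mathbb P(L'(v)>i)\le3\cdot2^{-i}$. The conditional expectation of $2^{L'(v)/2}$ is thus at most 16, and
$$\mathbb P\Big(\sum_{v\in U}L'(v)\ge C\kappa\Big)\le16^{3k}\,2^{-C\kappa/2}.$$
A union bound over the at most $e^{3\kappa}$ choices of $U$ proves the lemma. ∎

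**Proof of Proposition 1.** Let $T$ attain $\sigma(x)$, and let $T'\in\mathcal M$ contain the support of $x^t$. Write $R=R_t=2^{-t}R_0$. We claim that
$$\|x^t-x_T\|_1\le R\ \text{ and }\ \Lambda\sigma(x)\le R\quad\Longrightarrow\quad\|x^{t+1}-x_T\|_1\le R/2. \tag{5}$$

By (5) and induction, $\|x^t-x_T\|_1\le R_t$ up to and including the first time $t_0$ with $R_{t_0}<\Lambda\sigma(x)$, if there is one. From then on, the iterates move by a total of at most $\sum_{t\ge t_0}2R_t=4R_{t_0}$. Adding $\|x-x_T\|_1=\sigma(x)$ proves the proposition.

*Proof of (5).* Put $z_0=x_T-x^t$ and $\zeta=x_{T^c}$. Let $T''$ be the support selected by $\Pi$, and let $U=T\cup T'\cup T''$. For $v\in U$, we show by downward induction that
$$|\xi_j(v)-z_0(v)|\le\tau d_j+E(v)\qquad\text{for all }j\ge j_U(v).$$
This holds at $j=J$. For smaller $j$, consider the interval of radius $\tau d_j+E(v)$ around $z_0(v)$. It contains $p_j(v)$. Since $d_{j+1}=2d_j$, the induction hypothesis shows that it also meets the interval in step 2 of the algorithm. It therefore contains $\xi_j(v)$.

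The levels below $j_U(v)$ move the estimate by at most $\tau d_{j_U(v)}$ in total. Hence $y:=x^t+\xi_0$ satisfies
$$\|(y-x_T)_U\|_1\le2\tau C_0\kappa+R/8\le R/4.$$
The choice of $T''$ gives
$$\|y_U-\tilde x\|_1=\|y_{U\setminus T''}\|_1\le\|y_{U\setminus T}\|_1\le R/4.$$
Thus $\|\tilde x-x_T\|_1\le R/2$, and step 3 accepts $\tilde x$. ∎

### A.3 Proof of Theorem 2

**Construction.** For a cell $c$ of level $j$, write $d_c=d_j$. Define a linear map into the space of vectors indexed by cells, and a weighted norm on that space:
$$(\Psi x)_c=d_c^{-1/2}\sum_{v\in c}x_v,\qquad\|u\|_w=\sum_c\sqrt{d_c}\,|u_c|.$$
Then $\|\Psi x\|_w\le(J+1)\|x\|_1$. Let $A=G\Psi$, where $G$ has $m$ rows and independent $N(0,1/m)$ entries.

Put $s=\lfloor m/C_1\rfloor$ for a large constant $C_1$, and let $a=4\sqrt{3s}$. The hypothesis $m\ge C\kappa$ allows us to assume that $s/\kappa$ exceeds any fixed constant. With probability at least $0.9$, the matrix $G$ has the following two properties.

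**(G1)** *If $\|u\|_w\le a\|u\|_2$, then $\|u\|_2\le2\|Gu\|_2$.*

For a unit vector in this set,
$$\langle g,u\rangle\le2a+\Big(\sum_c(|g_c|-2\sqrt{d_c})_+^2\Big)^{1/2}.$$
Level $j$ has at most $\kappa2^{d_j}$ cells, and $\mathbb E(|g_c|-t)_+^2\le e^{-t^2/2}$. These unit vectors therefore have Gaussian width at most $2a+\sqrt\kappa$. By Gordon (1988), a set of unit vectors of width $W$ satisfies $\min\sqrt m\|Gu\|_2\ge\sqrt{m-1}-W-t$ with probability at least $1-e^{-t^2/2}$. This gives (G1).

**(G2)** *On a prescribed collection of at most $e^{2\kappa}2^{3s}$ subspaces of dimension at most $2k$, we have $\|Gu\|_2\le\sqrt2\|u\|_2$.*

The inequality fails on each subspace with probability at most $e^{-cm}$, so a union bound applies. The collection is specified below and does not depend on $G$.

The estimator computes
$$\hat u\in\operatorname{argmin}\big\{\|u\|_w:\ \|Gu-Az\|_2\le2R/\sqrt s\big\}$$
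and returns $p_j(v)=\sqrt{d_j}\,\hat u_{c_j(v)}$.

**Step 1: Splitting the signal.** Take $z=z_0+\zeta$ as in Definition 3, and let $U_0=T\cup T'$. For $v\in U_0$, let $i(v)$ be the least level $i\in\{j_{U_0}(v),\dots,J\}$ with $d_i\ge s|z_0(v)|/R$. If there is none, set $i(v)=J+1$. By Lemma 1,
$$\sum_{v\in U_0}d_{i(v)}\le C_0\kappa+2s\le3s. \tag{6}$$

Write $\Psi z_0=u_{\rm lo}+u_{\rm hi}$, where $u_{\rm hi}$ collects the contribution of each $v$ at the levels $j\ge i(v)$. By (6), the support $S$ of $u_{\rm lo}$ satisfies $\sum_{c\in S}d_c\le3s$. Distinct elements of $U_0$ contribute to distinct entries of $u_{\rm hi}$, so
$$\|u_{\rm hi}\|_2^2\le\sum_{v:\,i(v)\le J}\frac{2z_0(v)^2}{d_{i(v)}}\le\frac{2R^2}s.$$

The vector $u_{\rm hi}$ lies in a subspace of dimension at most $2k$, determined by $T$, $T'$ and the function $i(\cdot)$. At most $2^{3s}$ such functions satisfy (6). We use these subspaces in (G2) and obtain $\|Gu_{\rm hi}\|_2\le2R/\sqrt s$.

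**Step 2: Error on the cells.** By Step 1, the vector $u=u_{\rm lo}+\Psi\zeta$ is feasible. Put $\delta=\hat u-u$, so that $\|G\delta\|_2\le4R/\sqrt s$. From $\|\hat u\|_w\le\|u\|_w$ and Cauchy–Schwarz,
$$\|\delta\|_w\le2\|\delta_S\|_w+2\|\Psi\zeta\|_w\le\tfrac a2\|\delta\|_2+2(J+1)\|\zeta\|_1.$$
If $\|\delta\|_w\le a\|\delta\|_2$, then (G1) gives $\|\delta\|_2\le8R/\sqrt s$. Otherwise the display gives $\|\delta\|_2\le4(J+1)\|\zeta\|_1/a$. In either case, $\eta:=\hat u-\Psi z=\delta-u_{\rm hi}$ satisfies
$$\|\eta\|_2\le\big(10R+(J+1)\|\zeta\|_1\big)/\sqrt s.$$

**Step 3: Error on the coordinates.** The cells $c^*(v):=c_{j_U(v)}(v)$, for $v\in U$, are disjoint. Indeed, two cells that intersect are nested, and each of these cells contains only one element of $U$. For $j\ge j_U(v)$,
$$|p_j(v)-z_0(v)|\le\|\zeta_{c^*(v)}\|_1+\sqrt{d_j}\,|\eta_{c_j(v)}|\le\|\zeta_{c^*(v)}\|_1+\tau d_j+\frac{\eta_{c_j(v)}^2}{4\tau}.$$
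Summing over $v$ gives
$$\sum_{v\in U}E(v)\le\|\zeta\|_1+\frac{\|\eta\|_2^2}{4\tau}\le\frac R\Lambda+\frac{C\kappa R}s\Big(1+\frac{(J+1)^2}{\Lambda^2}\Big).$$
This is at most $R/8$ when $s/\kappa$ is large enough and $\Lambda=C(1+\lambda\sqrt{\kappa/m})$. Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 3

We need a hashing lemma, whose proof is at the end of this section.

**Lemma 5.** *Let $b\ge2$ and $P\ge k$ be integers. There is a linear map $H:(\mathbb R^b)^k\to\mathbb R^P$ with the following property. If $Hw=0$ and $\|w_\ell\|_\infty\le\mu_\ell/b$ for all $\ell\in[k]$, then every $S\subseteq[k]$ satisfies*
$$\sum_{\ell\in S}\|w_\ell\|_1\le\Big(\frac{6+8\ln b}b+\frac{4e^2|S|b}P\Big)\sum_{\ell=1}^k\mu_\ell.$$

**Construction.** Let $D$ be a large integer constant. Put $b_j=Dd_j$ and $P=\lceil512e^2C_0D\kappa\rceil$.

Each layer has at most $2^{d_j}$ cells at level $j$. By Hoeffding's inequality, there are $2^{d_j}$ vectors in $\{\pm1\}^{b_j}$ whose pairwise inner products are at most $b_j/100$ in absolute value. Assign them injectively to the level-$j$ cells of each layer, and let $\chi_j(v)$ be the vector assigned to $c_j(v)$. Define
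$$w_{\ell,j}(x)=\frac1{b_j}\sum_{v\in V_\ell}x_v\,\chi_j(v).$$
For each level $j$, the matrix $A$ applies the map of Lemma 5 to $(w_{\ell,j}(x))_{\ell\in[k]}$. It has $(J+1)P\le C\kappa\lambda$ rows.

The estimator computes $\hat z\in\operatorname{argmin}\{\|z'\|_1:Az'=Az\}$. For $v\in V_\ell$, it returns $p_j(v)=\langle\chi_j(v),w_{\ell,j}(\hat z)\rangle$.

**Analysis.** Take $\Lambda=100$ and $z=z_0+\zeta$ as in Definition 3. The vector $\delta=\hat z-z$ lies in $\ker A$, and $\|\delta\|_1\le2\|z\|_1\le4R$.

Apply Lemma 5 at level $j$, with $\mu_\ell=\|\delta_{V_\ell}\|_1$ and $S=\{\ell:\|w_{\ell,j}(\delta)\|_1>\tau d_j\}$. Our choice of $P$ ensures that $16e^2b_jR/P\le\tau d_j$. Subtracting $\tau d_j|S|$ and summing over $j$ therefore gives
$$\sum_{j,\ell}\big(\|w_{\ell,j}(\delta)\|_1-\tau d_j\big)_+\le4R\sum_j\frac{6+8\ln b_j}{b_j}\le\frac{CR\ln D}D\le\frac R{100}. \tag{7}$$

Let $v\in U\cap V_\ell$ and $j\ge j_U(v)$. No other element of $U$ lies in $c_j(v)$, so
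$$|p_j(v)-z_0(v)|\le\tfrac1{100}\|(z_0)_{V_\ell}\|_1+\|\zeta_{V_\ell}\|_1+\|w_{\ell,j}(\delta)\|_1.$$
Each layer contains at most three elements of $U$. Together with (7), this gives $\sum_{v\in U}E(v)\le9R/100\le R/8$. The estimator is thus 100-accurate, and Proposition 1 completes the proof. ∎

**Proof of Lemma 5.** Hash the $kb$ coordinates independently and uniformly into $P$ buckets, and let $H$ return the bucket sums. For a set $Q$ of blocks, let $X(Q)$ be $|Q|b$ minus the number of buckets that these blocks occupy. Put $\omega=3+4\ln b$.

*Expansion.* Let $|Q|=r$ and $\nu=rb^2/P$. Expose the coordinates of $Q$ one at a time. Each lands in an occupied bucket with conditional probability at most $rb/P$. The Chernoff bound gives
$$\mathbb P\big(X(Q)\ge r(\omega+e^2\nu)\big)\le\min\{e^{-1},e\nu\}^{r\omega}\le(e^{2-\omega}\nu)^r.$$
There are at most $(eP/r)^r=(eb^2/\nu)^r$ such sets. The total failure probability is at most $\sum_{r\ge1}b^{-2r}\le2/b^2$. We may therefore fix a hash function with
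$$X(Q)\le|Q|\big(\omega+e^2|Q|b^2/P\big)\qquad\text{for all }Q. \tag{8}$$

*Closure.* Let $r=|S|\ge1$ and $a=\omega+2e^2rb^2/P$. By (8), $X(Q)\le a|Q|$ whenever $|Q|\le2r$.

Start from $Q=S$. While some block outside $Q$ has more than $2a$ coordinates in buckets occupied by $Q$, add it to $Q$. Each addition increases $X(Q)$ by more than $2a$. After $r$ additions we would have $X(Q)>2ar=a|Q|$. The process thus stops with $|Q|<2r$.

*Conclusion.* Order the blocks of $Q$ by decreasing $\mu_\ell$, and order the coordinates within each block arbitrarily. Call a coordinate of $Q$ *late* if an earlier coordinate of $Q$ shares its bucket. By (8), the first $i$ blocks contain at most $ai$ late coordinates. Summation by parts then bounds the total absolute value of the late coordinates by $(a/b)\sum_{\ell\in Q}\mu_\ell$.

Since $Hw=0$, the first coordinate of $Q$ in each bucket is minus the sum of the other coordinates in that bucket. Those are either late or outside $Q$. Each block outside $Q$ supplies at most $2a$ of them. Hence
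$$\sum_{\ell\in Q}\|w_\ell\|_1\le\frac{2a}b\sum_{\ell\in Q}\mu_\ell+\frac{2a}b\sum_{\ell\notin Q}\mu_\ell.$$
As $S\subseteq Q$, this is the claimed bound. ∎

### A.5 Proofs of the corollaries in Section 4

In both examples $k\le\kappa\le3k$, so the upper bounds follow from Theorems 2 and 3.

For (2), note that exact recovery on a single support forces $m\ge k$. This settles the case in which $\lambda$ is bounded by a constant. Otherwise, it suffices to verify Assumption 1 with $h\ge32$, $\log h\asymp\lambda$ and $k/12\le q\le k$, and to apply Theorem 1.

**Proof of Corollary 1(b).** Let $h$ be the largest power of two that exceeds neither $k/6$ nor the height of the tree. That height is at least $\log_2(n/k)-1$. Let $s=\lfloor k/(6h)\rfloor$ and $q=sh$.

Divide the first $6sh$ layers into $s$ epochs, and number the layers of each epoch $0,\dots,6h-1$. Let $I$ consist of the layers numbered $2h,\dots,4h-1$ in all epochs. In each of these layers, index the nodes of depth $h$ by their addresses in $\{0,1\}^h$.

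Given $d$, choose in each epoch a uniform node $o$ of depth $h-d$ and an independent uniform offset $t\in\{0,\dots,2d-1\}$. Select the cubes below $o$ in the layers $2h+t+2di$, for $0\le i<h/d$. This gives $q/d$ cubes. Every cube is equally likely to be selected, so part (a) of the assumption holds.

For part (b), fix one node in each selected cube. In each epoch, the target can reach the first of these nodes from the root in $h$ steps. It can move between consecutive nodes through $o$ in $2d$ steps. It can then return to the root before the epoch ends, waiting wherever necessary. ∎

**Proof of Corollary 2.** Let $h$ be the largest power of two not exceeding $\min\{k/6,\log_2(n/k)\}$. Let $s$ be the largest power of two not exceeding $k/(6h)$, and put $q=sh$.

Let $I$ be the set of nodes of depth $\log_2s$. Index their descendants $h$ levels below by $I\times\{0,1\}^h$. These descendants exist because $\log_2s+h\le\log_2n-2$.

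Given $d$, we have $d+\log_2(h/d)\le h$. Below each element of $I$, choose a uniform cube of height $d+\log_2(h/d)$, and select all of its $h/d$ subcubes of height $d$. Part (a) of the assumption holds by symmetry.

For part (b), fix one coordinate in each selected cube and join these coordinates to the root. The top of the tree contributes fewer than $2s$ nodes. Below each element of $I$, we need at most $h$ nodes to reach the chosen cube, $2h/d$ nodes to branch into its subcubes, and $h$ nodes to descend within them. The total is at most $6sh\le k$, so this subtree extends to a member of the model. ∎
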